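# The Price of Adversarial Contexts for Representation Learning in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $T$ concurrent linear bandits with dimension $d$, $K$ actions and $N$ rounds, whose parameters lie in an unknown $k$-dimensional subspace. For Gaussian contexts, Yang, Hu, Lee and Du (2021) showed that the optimal regret is $\widetilde\Theta(T\sqrt{kN}+\sqrt{dkNT})$, and asked whether this rate survives adversarial contexts. We show that against an adaptive adversary the rate is multiplied by
$$\big(\min\{K,d\}\cdot\min\{K,\;d/k,\;T/k\}\big)^{1/4}.$$
Our upper bound holds for every horizon and assumes only that contexts and parameters are bounded. For $k\ge2$ and long horizons, our lower bound matches it up to logarithmic factors when $T\ge d$, and up to a further factor $e^{O(\sqrt{\log K})}$ when $T<d$. On independent Gaussian contexts, the same algorithm attains the original rate.

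## 1 Introduction

Related decision problems often depend on the same few features. A learner that pools its data across the problems can hope to pay for these features only once.

Yang et al. (2021) made this precise for finite-action linear bandits. If $T$ tasks share a $k$-dimensional linear representation, their main theorem gives regret $\widetilde O(T\sqrt{kN}+\sqrt{dkNT})$, against $\widetilde O(T\sqrt{dN})$ for separate learning. The theorem assumes well-conditioned Gaussian contexts and $N\ge d^2$. Such contexts explore every direction automatically, so greedy play suffices. The authors posed adversarial contexts as an open problem: either achieve the same bound or prove that it is impossible. We address a quantitative form of this problem.

> **How much does a shared representation help when an adversary chooses the contexts?**

The answer uses the quantities
$$g=\frac{\min\{d,T\}}{k},\qquad h=\frac dg,\qquad \kappa=\min\{K,d\},\qquad J=\min\{K,g\}.$$
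Up to a constant, $h$ is the number of unknown parameters per task, and $g$ is the factor by which sharing reduces that number. The Gaussian rate is of order
$$R_0=T\sqrt{hN}=\max\{T\sqrt{kN},\sqrt{dkNT}\}.$$

**Our Contributions**

- We give an algorithm with regret $\widetilde O((\kappa J)^{1/4}R_0)$ for adaptively chosen contexts (Theorem 1). For polylogarithmic $K$, this is the bound of Yang et al. without their Gaussian and horizon assumptions.
- We prove a nearly matching lower bound for every $K$ (Theorem 2). In particular, the bound $\widetilde O(R_0)$ is impossible once $\kappa$ is more than polylogarithmic.
- On independent Gaussian contexts, the same algorithm has regret $\widetilde O(R_0)$ for all $K$ and $N$, with no lower bound on the covariances (Theorem 3).

The table compares the bounds for adaptive contexts, omitting logarithmic factors.

| Method | Regret | $T=d,\ k=\sqrt d,\ K=2$ | $T=d,\ k=\sqrt d,\ K=d$ |
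|---|---|---|---|
| Hu et al. (2021) | $\sqrt d\,R_0$ | $d^{7/4}\sqrt N$ | $d^{7/4}\sqrt N$ |
| Jin (2026), run on each task | $\kappa^{1/4}\sqrt g\,R_0$ | $d^{3/2}\sqrt N$ | $d^{7/4}\sqrt N$ |
| This paper | $(\kappa J)^{1/4}R_0$ | $d^{5/4}\sqrt N$ | $d^{13/8}\sqrt N$ |

**Organization** Section 2 reviews earlier work, and Section 3 defines the model. Section 4 gives the algorithm and both bounds. Section 5 treats Gaussian contexts, and Section 6 lists what remains open. The appendices contain the proofs.

## 2 Related Work

For multi-task bandits with random contexts, Cella et al. (2023) obtained the rate $R_0$ in polynomial time and without knowing $k$, under a restricted strong convexity condition. Lin et al. (2024) gave another efficient method for random contexts. For infinite action sets, Yang et al. (2022) treated the unit ball. Hu et al. (2021) allowed adversarial action sets and proved the bound $\widetilde O(T\sqrt{dkN}+d\sqrt{kNT})$, which does not improve when $K$ is small.

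For one task, regret $\widetilde O(\sqrt{dN})$ is achievable if the contexts are fixed in advance (Chu et al., 2011). Jin (2026) showed that the optimal regret for adaptive contexts is $\widetilde\Theta(\kappa^{1/4}\sqrt{dN})$. This is the closest work to ours. It already rules out $\widetilde O(R_0)$ for $T=k=1$ and large $K$, but it does not address sharing across tasks.

Our upper bound builds on several known ideas.

- Inverse gap weighting is due to Abe and Long (1999) and Foster and Rakhlin (2020).
- Repair sequences, and their aggregation with a bonus, are due to Jin (2026), whose aggregation follows Zimmert and Lattimore (2022).
- Regressing on the predictions of an online learner comes from Abbasi-Yadkori et al. (2012). Lu et al. (2021) combined it with exponential weights on a net of low-rank matrices.
- Playing greedily until a test fails follows Bastani et al. (2021).

We add an estimator that loses nothing by predicting for $T$ tasks at once, and we show that its error controls the number of repairs.

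Our lower bound uses a variant of Jin's planted direction, and the graphs that Ruzsa and Szemerédi (1978) built from the sets of Behrend (1946). The new step is to show each task many hard instances of which at most one is real, while keeping the rank at most $k$.

## 3 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$, $\|x\|_V^2=x^\top Vx$ and $\ell=\log(2NTK)$. The symbols $\lesssim$ and $\gtrsim$ hide numerical constants, $C$ denotes a numerical constant, and $\widetilde O$ hides powers of $\ell$. Throughout, $K\ge2$ and $1\le k\le\min\{d,T\}$.

**Problem Setup.** Task $t$ has an unknown parameter $\theta_t\in\mathbb R^d$. In round $n$, the player sees contexts $x_{n,t,a}$ for $t\in[T]$ and $a\in[K]$, and selects an action $a_{n,t}$ for every task. Write $x_{n,t}=x_{n,t,a_{n,t}}$. The player then observes the $T$ rewards $r_{n,t}=\langle x_{n,t},\theta_t\rangle+\varepsilon_{n,t}$. Given everything before these rewards, the noises are independent, centered and $1$-sub-Gaussian. The regret is
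$$R^{N,T}=\sum_{n=1}^N\sum_{t=1}^T\Big(\max_a\langle x_{n,t,a},\theta_t\rangle-\langle x_{n,t},\theta_t\rangle\Big).$$

**Assumptions.**

**Assumption 1 (Shared Representation).** The matrix $\Theta=[\theta_1,\dots,\theta_T]$ has rank at most $k$, and $\|\theta_t\|\le1$ for all $t$.

**Assumption 2 (Adversarial Contexts).** All contexts have norm at most $1$. The contexts of a round may depend on $\Theta$, on all earlier rounds, and on the adversary's own randomness.

## 4 Main Results for Adversarial Contexts

Let $\mathcal C$ be a smallest $N^{-1/2}$-net, in Frobenius norm, inside the set of matrices satisfying Assumption 1. For a distribution $\nu$ on $\mathcal C$, let $\Theta_\nu$ be its mean. Define
$$\mathcal D(\nu,\nu')=\mathrm{KL}(\nu\|\nu')+\|\Theta_\nu-\Theta_{\nu'}\|_F^2 .$$
Given the current estimate $\widehat\Theta_n$, we score a candidate $\Theta'$ in three ways:
$$\mathrm{loss}_n(\Theta')=\sum_t(\langle x_{n,t},\theta'_t\rangle-r_{n,t})^2,\qquad \mathrm{err}_n(\Theta')=\sum_t\langle x_{n,t},\widehat\theta_{n,t}-\theta'_t\rangle^2,$$
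$$\mathrm{reg}_n(\Theta')=\sum_t\max_a\langle x_{n,t,a}-x_{n,t},\theta'_t\rangle .$$

**Algorithm 1.** Let $\nu_1$ be uniform on $\mathcal C$, let $\epsilon=\frac1{60}\sqrt{h/N}$, and start in Stage 1. In each round $n$:

1. Set $\widehat\Theta_n=\Theta_{\nu_n}$ and $\widehat y_{n,t,a}=\langle x_{n,t,a},\widehat\theta_{n,t}\rangle$.
2. In Stage 1, play the smallest $a$ maximizing $\widehat y_{n,t,a}$ in each task. In Stage 2, draw the actions independently across tasks, by Rule A if $K\le g$ and by Rule B otherwise.
3. Set $\nu_{n+1}=\arg\min_\nu\{\frac14\mathbb E_{\Theta'\sim\nu}\mathrm{loss}_n(\Theta')+\mathcal D(\nu,\nu_n)\}$.
4. Move permanently to Stage 2 if
$$\max_{\Theta'\in\mathcal C}\sum_{i\le n}\big[\epsilon\,\mathrm{reg}_i(\Theta')-\mathrm{err}_i(\Theta')\big]>3Th\ell+\log|\mathcal C|.$$

To describe the rules, we drop the index $t$ and count rounds from the start of Stage 2.

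**Rule A: Inverse Gap Weighting.** Let $\lambda=\sqrt{KN/h}$, and let $b$ maximize $\widehat y_{n,a}$. Play each $a\ne b$ with probability $1/(K+\lambda(\widehat y_{n,b}-\widehat y_{n,a}))$, and play $b$ otherwise.

**Rule B: Repairs on Predicted Rewards.** Set
$$\Lambda=(\kappa g)^{1/4}\sqrt{hN},\qquad \beta=(\kappa/g)^{1/4},\qquad \eta=\Lambda/(2\kappa N).$$
If $\Lambda>N$, play arbitrarily. Otherwise $\eta\kappa\le\frac12$, and we define
$$V_n=I+\sum_{i<n}x_ix_i^\top,\qquad s_n(a)=\|x_{n,a}\|_{V_n^{-1}},\qquad b_n(a)=2\min\{1,\beta s_n(a)\}.$$

An *expert* $f$ is a finite word over $[N]\times[K]\times\{\pm1\}$. Its prior weight is $\pi(f)=\frac12(4NK)^{-|f|}$, and these weights sum to one. The expert keeps a vector $z$, initially zero, and acts as follows in round $n$.

1. For each of its letters of the form $(n,a,\sigma)$ with $x_{n,a}\ne0$, it makes the *repair* $z\leftarrow z+\sigma\beta V_n^{-1}x_{n,a}/s_n(a)$.
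2. It recommends an action $a_n^f$ maximizing $\langle x_{n,a},z\rangle+\beta s_n(a)$.
3. After $a_n$ is played, it sets $z\leftarrow V_{n+1}^{-1}(V_nz+x_n\widehat y_{n,a_n})$.

Give $f$ a weight proportional to $\pi(f)\exp(\eta\sum_{i<n}G_i(a_i^f))$, with $G_i$ defined below. Let $\bar p_n(a)$ be the normalized weight of the experts recommending $a$.

By Kiefer and Wolfowitz (1960), there is a distribution $p_n^\circ$ on $[K]$ whose second moment matrix $U$ has all $x_{n,a}$ in its range and satisfies $x_{n,a}^\top U^+x_{n,a}\le\kappa$. Draw $a_n$ from $p_n=(1-\eta\kappa)\bar p_n+\eta\kappa p_n^\circ$. With $U_n=\sum_ap_n(a)x_{n,a}x_{n,a}^\top$, set
$$v_n(a)=x_{n,a}^\top U_n^+x_{n,a},\qquad \widehat\mu_n(a)=x_{n,a}^\top U_n^+x_nr_n,\qquad G_n=\widehat\mu_n+b_n+c_0\eta v_n .$$
Here $c_0$ is a numerical constant that bounds $\mathbb E[r^2e^{|r|}]$ for every reward $r$ with mean in $[-1,1]$ and $1$-sub-Gaussian noise.

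**Theorem 1 (Regret of Algorithm 1).** *Under Assumptions 1 and 2, for every $N$,*
$$\mathbb E[R^{N,T}]\lesssim \ell^2\,(\kappa J)^{1/4}\big(T\sqrt{kN}+\sqrt{dkNT}\big).$$

The factor $(\kappa J)^{1/4}$ has three regimes. It equals $\sqrt K$ for $K\le g$, then $(Kg)^{1/4}$ for $g\le K\le d$, and $(dg)^{1/4}$ for $K\ge d$. Up to logarithmic factors, the bound saves at least $h^{1/4}$ over Hu et al. (2021), and at least $g^{1/4}$ over optimal separate learning.

The proof has two parts. First, the total squared prediction error is $\widetilde O(Th)$ (Lemma 1). The Frobenius term in $\mathcal D$ pays for making $T$ predictions before any of their rewards is seen. Second, some expert is accurate on every displayed action, and its length is controlled by that error (Lemma 3). Regressing on predictions lowers the average length from $\widetilde O(d/\beta^2)$ to $\widetilde O(h/\beta^2)$. Appendix A gives the details.

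**Theorem 2 (Lower Bound for Adversarial Contexts).** *Suppose $N\ge CTd^3$ and $h\ge2$; the latter holds whenever $k\ge2$. For every algorithm there is an instance satisfying Assumptions 1 and 2, with i.i.d. standard Gaussian noise, on which*
$$\mathbb E[R^{N,T}]\gtrsim\frac{\omega^{3/2}}{\log^{3/4}(2d)}\,(\kappa J)^{1/4}\big(T\sqrt{kN}+\sqrt{dkNT}\big).$$
*Here $\omega=1$ if $T\ge d$, and $\omega=e^{-C\sqrt{\log(2J)}}$ if $T<d$.*

In the construction, each task sees about $J$ subproblems, each with dimension about $h$ and about $\kappa/J$ actions. At most one has nonzero mean rewards. After every pull, the adversary recenters the subproblem at its posterior mean, which makes the real subproblem indistinguishable from the others. The player must therefore divide its samples among all of them. This costs a factor $\sqrt J$, and planted directions within a subproblem cost a further $(\kappa/J)^{1/4}$.

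When $T<d$ we have $h>k$, so the real subproblems cannot all use the same coordinates. Placing them on an induced matching keeps the rank at most $k$. The proof is in Appendix B.

## 5 Extension to Gaussian Contexts

The test in Step 4 checks that, under every candidate parameter, prediction error explains the regret of greedy play. Gaussian contexts pass this test.

**Theorem 3 (Regret for Gaussian Contexts).** *Suppose Assumption 1 holds. Let the contexts $x_{n,t,a}\sim\mathcal N(0,\Sigma_t)$ be independent of each other and of the past, with $\operatorname{tr}\Sigma_t\le1/(12\ell)$. Then for all $N$ and $K$, Algorithm 1 satisfies*
$$\mathbb E[R^{N,T}]\lesssim\ell\,\big(T\sqrt{kN}+\sqrt{dkNT}\big).$$

The trace condition only fixes the scale. If $\operatorname{tr}\Sigma_t=O(1)$, as in Yang et al. (2021), we divide contexts and rewards by $O(\sqrt\ell)$ and lose that factor. The covariances may be singular. We do use independence across actions. Yang et al. describe their contexts as i.i.d., although their formal assumption specifies only the marginals. The proof is in Appendix C.

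## 6 Conclusion

Adaptive contexts multiply the regret of multi-task representation learning by about $(\kappa J)^{1/4}$. Three questions remain.

**Computation.** Algorithm 1 does not run in polynomial time. We do not know whether an efficient algorithm achieves its regret.

**Oblivious Contexts.** Theorem 1 covers contexts fixed in advance, but Theorem 2 uses adaptivity. We do not determine the oblivious rate for large $K$.

**Remaining Gaps.** Theorem 2 loses the factor $\omega^{3/2}$ when $T<d$. It does not cover short horizons, or $k=1$ with $T>d/2$.

## A Proof of Theorem 1

A matrix satisfying Assumption 1 factors as $BW$, where $B\in\mathbb R^{d\times k}$, $\|B\|_{\rm op}\le1$ and $\|W\|_F\le\sqrt T$. Cover these two balls, in their own norms, at radii $1/(4\sqrt{NT})$ and $1/(4\sqrt N)$. The products cover the class at radius $1/(2\sqrt N)$, and moving the centers into the class at most doubles the radius. Hence
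$$\log|\mathcal C|\le k(d+T)\log(12\sqrt{NT})\lesssim Th\ell .$$
Fix $\bar\Theta\in\mathcal C$ with $\|\bar\Theta-\Theta\|_F^2\le1/N$.

**Lemma 1.** *However the actions are chosen, $\mathbb E\sum_n\mathrm{err}_n(\Theta)\lesssim Th\ell$.*

*Proof.* The function $\mathcal D$ is the Bregman divergence of $\nu\mapsto\sum\nu\log\nu+\|\Theta_\nu\|_F^2$, and every $\nu_n$ has full support. Let $\bar\nu$ be the point mass at $\bar\Theta$. First-order optimality in Step 3 gives the three-point inequality
$$\tfrac14\big(\mathbb E_{\nu_{n+1}}\mathrm{loss}_n-\mathrm{loss}_n(\bar\Theta)\big)+\mathcal D(\nu_{n+1},\nu_n)\le\mathcal D(\bar\nu,\nu_n)-\mathcal D(\bar\nu,\nu_{n+1}).\tag{1}$$

Let $d_n(\Theta')=\sum_t\langle x_{n,t},\theta'_t-\theta_t\rangle^2$, and define
$$Z_n(\Theta')=\tfrac18d_n(\Theta')-\tfrac14\big(\mathrm{loss}_n(\Theta')-\mathrm{loss}_n(\Theta)\big)=\tfrac12\sum_t\varepsilon_{n,t}\langle x_{n,t},\theta'_t-\theta_t\rangle-\tfrac18d_n(\Theta').$$
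By the noise assumption, $e^{Z_n(\Theta')}$ has conditional mean at most $1$. The Donsker–Varadhan inequality gives
$$\mathbb E_{\nu_{n+1}}Z_n-\mathrm{KL}(\nu_{n+1}\|\nu_n)\le\log\mathbb E_{\nu_n}e^{Z_n}.\tag{2}$$
The right side has nonpositive expectation by Jensen's inequality.

Add (1) and (2), take expectations, and sum over $n$. The function $d_n$ is convex, and $\mathbb E[\mathrm{loss}_n(\bar\Theta)-\mathrm{loss}_n(\Theta)]=\mathbb E\,d_n(\bar\Theta)\le1/N$. Therefore
$$\mathbb E\sum_n\Big[\tfrac18d_n(\widehat\Theta_{n+1})+\|\widehat\Theta_{n+1}-\widehat\Theta_n\|_F^2\Big]\le\mathcal D(\bar\nu,\nu_1)+\tfrac14\le\log|\mathcal C|+4T+\tfrac14 .$$
The claim follows because $\mathrm{err}_n(\Theta)=d_n(\widehat\Theta_n)\le2d_n(\widehat\Theta_{n+1})+2\|\widehat\Theta_{n+1}-\widehat\Theta_n\|_F^2$. ∎

For Lemmas 2–4, fix a task and condition on the history at the end of Stage 1. Write $\mu_n(a)=\langle x_{n,a},\theta\rangle$. Let $\mathrm{Reg}$ be the regret of this task in Stage 2, and let $\mathrm{Err}=\sum_n(\widehat y_{n,a_n}-\mu_n(a_n))^2$ over the same rounds.

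**Lemma 2 (after Foster and Rakhlin, 2020).** *Under Rule A, $\mathbb E\,\mathrm{Reg}\le2KN/\lambda+\lambda\,\mathbb E\,\mathrm{Err}$.*

*Proof.* Fix a round with action distribution $p$ and best action $a^*$. Let $\delta^2=\sum_ap_a(\widehat y_a-\mu(a))^2$. The expected regret of the round equals
$$\sum_ap_a(\widehat y_b-\widehat y_a)+\sum_ap_a(\widehat y_a-\mu(a))+(\mu(a^*)-\widehat y_{a^*})-(\widehat y_b-\widehat y_{a^*}).$$
The first three terms are at most $K/\lambda$, $\frac{\lambda\delta^2}2+\frac1{2\lambda}$ and $\frac{\lambda\delta^2}2+\frac1{2\lambda p_{a^*}}$, respectively. Since $1/p_{a^*}\le K+\lambda(\widehat y_b-\widehat y_{a^*})$, the total is at most $2K/\lambda+\lambda\delta^2$. ∎

**Lemma 3.** *On every trajectory of Rule B, some expert $f^*$ has $|f^*|\le(1+\mathrm{Err})/\beta^2$ and*
$$\max_a\mu_n(a)\le(\mu_n+b_n)(a_n^{f^*})\quad\text{for all }n.$$

*Proof.* We build $f^*$ round by round. While some action has $|\langle x_{n,a},\theta-z\rangle|>\beta s_n(a)$, append the letter $(n,a,\sigma)$, where $\sigma$ is the sign of this inner product.

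Consider the potential $\|z-\theta\|_{V_n}^2$, which is initially at most $1$. A repair changes it by
$$\beta^2-2\beta|\langle x_{n,a},\theta-z\rangle|/s_n(a)\le-\beta^2 .$$
Now let $z'$ be the vector after the regression step, and let $\delta_n=\widehat y_{n,a_n}-\mu_n(a_n)$. Then $V_{n+1}(z'-\theta)=V_n(z-\theta)+x_n\delta_n$. Taking the inner product with $z'-\theta$ and applying Cauchy–Schwarz gives
$$\|z'-\theta\|_{V_{n+1}}^2\le\|z-\theta\|_{V_n}^2+\delta_n^2 .$$
The potential is nonnegative, which proves the bound on $|f^*|$.

After the repairs of round $n$, the error on each action $a$ is at most $\beta s_n(a)$. The recommendation is therefore suboptimal by at most $2\beta s_n(a_n^{f^*})$. It is also suboptimal by at most $2$. ∎

**Lemma 4 (after Jin, 2026).** *Under Rule B with $\Lambda\le N$,*
$$\mathbb E\,\mathrm{Reg}\lesssim\frac1\eta\Big(1+\frac{\ell\,(1+\mathbb E\,\mathrm{Err})}{\beta^2}\Big)+\eta\kappa N+\beta\sqrt{dN\ell}.$$

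*Proof.* Let $\mathbb E_n$ condition on the past and the current contexts. The mixture with $p_n^\circ$ ensures $v_n(a)\le1/\eta$, so $|\eta\widehat\mu_n(a)|\le|r_n|$. Also $\mathbb E_n\widehat\mu_n(a)=\mu_n(a)$ and $\mathbb E_n(x_{n,a}^\top U_n^+x_n)^2=v_n(a)$. From $e^y\le1+y+y^2e^{|y|}$ we obtain
$$\mathbb E_ne^{\pm\eta\widehat\mu_n(a)}\le\exp\big(\pm\eta\mu_n(a)+c_0\eta^2v_n(a)\big).\tag{3}$$

Define
$$W^+=\sum_f\pi(f)e^{\eta\sum_nG_n(a_n^f)},\qquad W^-=\sum_f\pi(f)e^{\eta\sum_n(\mu_n+b_n-G_n)(a_n^f)} .$$
Keeping only $f^*$ in each sum, Lemma 3 gives the pathwise bound
$$\eta\sum_n\max_a\mu_n(a)\le\log W^++\log W^-+2\log(1/\pi(f^*)).\tag{4}$$
By (3), $\mathbb EW^-\le1$, so $\mathbb E\log W^-\le0$.

Next, $\log W^+=\sum_n\log\sum_a\bar p_n(a)e^{\eta G_n(a)}$. By Jensen's inequality and (3), the $n$-th term has conditional mean at most $\log\sum_a\bar p_n(a)e^{y_a}$, where
$$y_a=\eta(\mu_n+b_n)(a)+2c_0\eta^2v_n(a).$$
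Since $|y_a|\lesssim\eta$, Hoeffding's lemma bounds this by $\sum_a\bar p_n(a)y_a+C\eta^2$. Moreover,
$$\sum_a\bar p_nv_n\le2\sum_ap_nv_n\le2\kappa,\qquad \sum_a(\bar p_n-p_n)(\mu_n+b_n)\le4\eta\kappa .$$
Hence $\mathbb E\log W^+\le\eta\,\mathbb E\sum_n(\mu_n+b_n)(a_n)+C\eta^2\kappa N$.

Finally, $s_n(a_n)^2\le2\log(\det V_{n+1}/\det V_n)$, because $s_n(a_n)\le1$. Thus $\sum_nb_n(a_n)\le2\beta\sqrt{2dN\log(1+N)}$. Substituting these bounds and the bound on $|f^*|$ into (4) proves the lemma. ∎

**Lemma 5.** *The expected regret of Stage 1 is $O(\ell R_0)$.*

*Proof.* The last round of Stage 1 costs at most $2T$. Over the earlier rounds, the test has not fired, so
$$\epsilon\sum\mathrm{reg}_n(\bar\Theta)\le3Th\ell+\log|\mathcal C|+\sum\mathrm{err}_n(\bar\Theta).$$
We have $\mathrm{err}_n(\bar\Theta)\le2\,\mathrm{err}_n(\Theta)+2/N$ and $\mathrm{reg}_n(\Theta)\le\mathrm{reg}_n(\bar\Theta)+2\sqrt{T/N}$. By Lemma 1, the expected regret is $O(Th\ell/\epsilon+\sqrt{NT}+T)=O(\ell R_0)$. ∎

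*Proof of Theorem 1.* By Lemma 5, it suffices to bound Stage 2.

If $K\le g$, then $\kappa=J=K$. Summing Lemma 2 over tasks and applying Lemma 1 gives $O(\ell\sqrt K R_0)$.

If $K>g$, then $J=g$ and $(\kappa J)^{1/4}R_0=T\Lambda$. The case $\Lambda>N$ is trivial, since the regret is at most $2NT$. Otherwise, the parameters satisfy
$$\frac h{\eta\beta^2}=2\Lambda,\qquad\eta\kappa N=\frac\Lambda2,\qquad\beta\sqrt{dN}=\Lambda,\qquad\beta^2\le h .$$
Summing Lemma 4 over tasks and applying Lemma 1 gives $O(\ell^2T\Lambda)$. ∎

## B Proof of Theorem 2

We first construct one subproblem, called a gadget (Lemma 6). We then place many gadgets in a matrix of rank at most $k$ (Lemma 7).

Let $L=64\log(2d)$. Fix positive integers $S,D,q$ such that $SD\le d$ and either $D=1$ or $D\ge L$. Set
$$\gamma^2=\frac1{16Lq\sqrt D}.$$

A *gadget* has a hidden vector $\xi\sim\mathcal N(0,I_{SD})$ and a *record*. The record determines whether the gadget is alive and, if so, which unit vectors it offers. Pulling an offered vector $u$ appends $u$ and the observation $\gamma\langle u,\xi\rangle+\varepsilon$ to the record, where $\varepsilon\sim\mathcal N(0,1)$ is fresh noise. At the start and after each pull, the gadget may also append random *announcements* that depend on $\xi$.

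Pulls are chosen using the record and independent randomness, so the posterior of $\xi$ depends only on the record. Write $m$ for its mean, and let $X_u=\langle u,\xi-m\rangle$.

**Lemma 6.** *There are a gadget offering at most $D$ vectors at a time and a number $n_0\ge SD^{3/2}q/4$ such that the following hold for every pulling strategy.*

*(a) The probability that the gadget dies before receiving $n_0$ pulls is at most $1/4$.*

*(b) Given any record at which the gadget is alive, each offered $X_u$ is sub-Gaussian with variance proxy $2\sqrt D$, and*
$$\mathbb E\max_u|X_u|\ge D^{1/4}/100,\qquad\mathbb E\max_uX_u^2\le6\sqrt D .$$

*Proof.* If $D=1$, offer each coordinate vector in turn for $q$ pulls. Then $n_0=Sq$, and $X_u$ is Gaussian with variance in $[\frac12,1]$. Both claims follow.

Now let $D\ge L$. Split $\xi$ into $S$ cells of dimension $D$, used one after another. Each cell lasts $\lfloor\sqrt D\rfloor$ phases, and each phase lasts $\lceil D/2\rceil q$ pulls. The total is $n_0\ge SD^{3/2}q/4$.

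**One phase.** Suppose the current cell $\xi'$ has posterior $\mathcal N(\mu,vI_D)$. Let $\rho=1/(2\sqrt D)$ and $w=(1-\rho)v$. With a fresh vector $\chi\sim\mathcal N(0,I_D)$, set
$$\psi=\rho(\xi'-\mu)+\sqrt{\rho w}\,\chi,\qquad\zeta=\xi'-\mu-\psi .$$
Then $\psi\sim\mathcal N(0,\rho vI_D)$ and $\zeta\sim\mathcal N(0,wI_D)$ are uncorrelated, and hence independent.

Draw an index $I$ uniformly from $[D]$. Put $u_I=\psi/\|\psi\|$, and complete it uniformly at random to an orthonormal basis $u_1,\dots,u_D$ of the cell. Announce this basis and $H=\|\psi\|$. The basis is Haar distributed for every value of $I$, so $I$, $H$, $\zeta$ and the basis are mutually independent. Given the announcement,
$$\langle u_a,\xi'-\mu\rangle=H\,\mathbf 1[I=a]+\zeta_a,$$
where $I$ is uniform and the $\zeta_a$ are i.i.d. $\mathcal N(0,w)$, independent of $I$.

During the phase, offer each $u_a$ until it has been pulled $q$ times. At least $D/2$ vectors are on offer throughout. At the end of the phase, announce $I$, together with extra observations that bring the count of every $u_a$ to exactly $q$.

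The posterior is then again an isotropic Gaussian, with variance $v'$ given by $1/v'=1/w+q\gamma^2$. After $i\le\sqrt D$ phases,
$$1\le1/v\le(1-\rho)^{-i}(1+iq\gamma^2)\le4 .$$

**The posterior within a phase.** Suppose $u_a$ has been pulled $n_a$ times. Let $Y_a$ be the sum of those observations minus $n_a\gamma\langle u_a,\mu\rangle$. The posterior probability $p_a$ of $I=a$ is proportional to $e^{l_a}$, where
$$l_a=\frac{\gamma HY_a-n_a\gamma^2H^2/2}{1+n_a\gamma^2w}.$$
Gaussian conditioning also gives
$$X_{u_a}=\frac{H(\mathbf 1[I=a]-p_a)}{1+n_a\gamma^2w}+Z_a.\tag{5}$$
Given the record, the $Z_a$ are centered Gaussians with variance at most $1$, independent of $I$.

The gadget dies after its last phase. It also dies as soon as $H^2\notin[\sqrt D/16,\sqrt D]$ or some $|l_a|>\frac12$.

**Proof of (a).** The variable $H^2/(\rho v)$ is chi-squared with $D$ degrees of freedom. It lies in $[D/2,2D]$ except with probability $2e^{-D/16}$, and then $H^2$ is in the required range.

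Draw the $q$ noises of each $u_a$ in advance. Except with probability $4De^{-L/2}$, every $|\zeta_a|$ is at most $\sqrt L$, and every partial sum of each noise list is at most $\sqrt{qL}$ in absolute value. On these events,
$$|l_a|\le\tfrac32q\gamma^2H^2+q\gamma^2H\sqrt L+\gamma H\sqrt{qL}\le\tfrac3{32}+\tfrac1{16}+\tfrac14<\tfrac12 .$$
There are at most $d$ phases, and $d(2e^{-L/16}+4de^{-L/2})\le\frac14$.

**Proof of (b).** While the gadget is alive, $p_a\in[\frac1{3D},\frac3D]$ and $D^{1/4}/4\le H\le D^{1/4}$. By (5),
$$\mathbb E\max_u|X_u|\ge\mathbb E\big[X_{u_I}\mathbf 1[u_I\text{ offered}]\big]\ge\sum_{a\text{ offered}}p_a\frac{H(1-p_a)}2\ge\frac{D^{1/4}}{96}.$$
The first term of (5) is centered and bounded by $D^{1/4}$, which gives the variance proxy. Finally, $\mathbb E\max_aZ_a^2\le(\sum_a\mathbb EZ_a^4)^{1/2}\le\sqrt{3D}$. Thus $\mathbb E\max_uX_u^2\le2\sqrt D+2\sqrt{3D}\le6\sqrt D$. ∎

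Let $M=\max\{1,\lfloor J/2\rfloor\}$. Then $J/4\le M\le J\le g$ and $2M\le K$.

**Lemma 7.** *There are disjoint blocks of $\lfloor h\rfloor$ coordinates of $\mathbb R^d$, a set $\mathcal E$ of (task, block) pairs called edges, and a random subset $\mathcal E^*$ of real edges, with the following properties.*

*(a) Every task has either no edges or $J'$ edges, where $\omega M\le J'\le M$.*

*(b) Every edge is real with probability $1/M$. Every task has at most one real edge, and $|\mathcal E^*|=|\mathcal E|/M\ge\omega T/2$.*

*(c) For any vectors $\phi_e\in\mathbb R^{\lfloor h\rfloor}$, $e\in\mathcal E^*$, there is a matrix $\Theta$ of rank at most $k$ such that, for every edge $e=(t,y)$, block $y$ of $\theta_t$ is $\phi_e$ if $e$ is real and zero otherwise. Each column consists of zeros and of blocks $\phi_e$ for distinct real edges $e$.*

*Proof.* First let $T\ge d$, so that $h=k$. Take $M$ blocks and join every task to every block. Choose one block uniformly, and make its edges real. The matrix in (c) is supported on the $k$ rows of that block.

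Now let $T<d$, so that $g=T/k$. Behrend (1946) proved that $\{0,\dots,r-1\}$ has a subset of size at least $re^{-C\sqrt{\log(2r)}}$ with no nontrivial three-term arithmetic progression. Take $r=\lceil M/2\rceil$, so that sums of two elements are less than $M$. This gives $A\subseteq\mathbb Z_M$ with $|A|\ge\omega M$ such that, for elements of $A$,
$$a+a''=2a'\ \text{ in }\mathbb Z_M\quad\Longrightarrow\quad a=a'=a''.\tag{6}$$

Let $c=\lfloor g/M\rfloor$. Index the blocks by $[c]\times\mathbb Z_M$; they fit because $cMh\le gh=d$. Index $kcM\in[T/2,T]$ of the tasks by $[k]\times[c]\times\mathbb Z_M$. Join task $(i,i',x)$ to block $(i',x+a)$ for each $a\in A$.

Draw $j\in\mathbb Z_M$ uniformly. The real edges are those from $(i,i',j+a)$ to $(i',j+2a)$, for $a\in A$. Properties (a) and (b) hold with $J'=|A|$ and $|\mathcal E^*|=kc|A|$.

For fixed $i$, the real edges end in distinct blocks. Let $\vartheta_i\in\mathbb R^d$ carry $\phi_e$ in the block of each such edge $e$, and be zero elsewhere. Give parameter $\vartheta_i$ to the tasks $(i,i',x)$ with $x\in j+A$, and parameter zero to all remaining tasks. The rank is at most $k$.

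Consider an edge from $(i,i',j+a)$ to $(i',j+a+a'')$. Its block is used by $\vartheta_i$ only if $a+a''=2a'$ for some $a'\in A$. By (6), that edge is real. This proves (c). ∎

*Proof of Theorem 2.*

**Parameters.** Let $D_0=\min\{\lfloor K/(2M)\rfloor,\lfloor h\rfloor-1\}\ge1$. Since $\lfloor h\rfloor-1\ge h/3$ and $hJ\ge\kappa$, we have $D_0\ge\kappa/(4J)$. Take $D=D_0$ if $D_0\ge L$, and $D=1$ otherwise. Set
$$S=\Big\lfloor\frac{\lfloor h\rfloor-1}D\Big\rfloor,\qquad q=\Big\lceil\frac{16N}{J'SD^{3/2}}\Big\rceil .$$
Then $D\ge\kappa/(4JL)$, $SD\ge h/6$, $J'SD\le d$ and $n_0\ge4N/J'$. As $N\ge d^{3/2}$, rounding at most doubles $q$, so
$$\frac{J'SD}{512LN}\le\gamma^2\le\frac dN .$$
Define $\Delta=\gamma D^{1/4}$ and $F_0=N|\mathcal E^*|\Delta$. These estimates give
$$F_0\gtrsim\omega^{3/2}L^{-3/4}(\kappa J)^{1/4}R_0 .\tag{7}$$
We will show that every algorithm has expected regret at least $F_0/400$ on some instance.

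**The instance.** Let $\Gamma=C_1(d+\log T)$ for a large constant $C_1$, and let $\alpha=\Gamma^{-1/2}$. Draw $\mathcal E^*$, and draw independent hidden vectors $\xi_e$ for the real edges. Form $\Theta$ by Lemma 7 with $\phi_e=\alpha(1,\xi_e)$, padded with zeros.

The adversary keeps a gadget record for every edge $e=(t,y)$, real or not. Let $m_e$ be the posterior mean computed from that record. For every offered $u$ and every $\sigma\in\{\pm1\}$, task $t$ is shown the context
$$\sigma\frac\gamma\alpha\big(-\langle u,m_e\rangle,\;u\big),$$
placed in block $y$. This gives at most $2DJ'\le K$ contexts, and the remaining ones are zero. The mean reward of the context is $\sigma\gamma X_u$ if $e$ is real, and zero otherwise.

If this context is played with reward $r$, the adversary appends $u$ and the observation $\sigma r+\gamma\langle u,m_e\rangle$ to the record. On a real edge this is exactly a pull, and the announcements are generated from $\xi_e$. On other edges, the announcements are drawn from the conditional law they would have in a gadget with that record.

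Let $P$ be the law of the trajectory. It includes $\mathcal E^*$, the hidden variables of the real gadgets, and all records, actions and rewards. Let $F\ge0$ be the regret, as a function of the trajectory. We enforce the norm constraints at the end.

**A reference law.** Define $Q$ by running an independent gadget on *every* edge, and paying the reward $\sigma\gamma X_u+\varepsilon$ on every edge. Under $Q$, the set $\mathcal E^*$ is independent of the gadgets and the interaction. The likelihood factors over gadgets. Hence, given the interaction so far, the gadgets are independent, and each has the posterior determined by its own record.

We evaluate the same function $F$ under $Q$. The term $\langle x_{n,t},\theta_t\rangle$ is either zero or $\mathbf 1[e\in\mathcal E^*]\sigma\gamma X_u$, so it has mean zero. If task $t$ has a living real gadget, then $\max_a\langle x_{n,t,a},\theta_t\rangle=\gamma\max_u|X_u|$. Otherwise this maximum is zero.

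In each task, at most $N/n_0\le J'/4$ gadgets receive $n_0$ pulls. By Lemma 6(a), the expected number of living gadgets is therefore at least $|\mathcal E|/2$ in every round. Lemma 6(b), Lemma 7(b) and Minkowski's inequality now give
$$\mathbb E_QF\ge N\cdot\frac{|\mathcal E|}{2M}\cdot\frac\Delta{100}=\frac{F_0}{200},\qquad(\mathbb E_QF^2)^{1/2}\le2\sqrt6\,F_0\le5F_0 .\tag{8}$$

**The two laws are close.** The transition kernels of $P$ and $Q$ differ only at rewards on edges that are not real. Such a reward is standard Gaussian under $P$. Under $Q$ it is $\gamma X+\varepsilon$, where $X$ is centered with variance proxy $\tau=2\sqrt D$.

Let $X'$ be an independent copy of $X$. The likelihood ratio has second moment $\mathbb Ee^{\gamma^2XX'}$ under the standard Gaussian law. The KL divergence of one reward is therefore at most
$$\log\mathbb Ee^{\gamma^2XX'}\le\log\mathbb Ee^{\gamma^4\tau X^2/2}\le-\tfrac12\log(1-\gamma^4\tau^2)\le4\gamma^4D .$$
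Here we used $\gamma^4\tau^2\le\frac12$ and the sub-Gaussian bound $\mathbb Ee^{sX^2/(2\tau)}\le(1-s)^{-1/2}$ for $0\le s<1$. By the chain rule,
$$\mathrm{KL}(Q\|P)\le4NT\gamma^4D\le4Td^3/N.\tag{9}$$

**Norm constraints.** Let $\mathcal G$ be the event that all $\|\theta_t\|\le1$ and that $\|m_e\|^2\le\Gamma/2$ for all edges and rounds.

By Lemma 7(c), $\Gamma\|\theta_t\|^2$ is at most $d$ plus a chi-squared variable with at most $d$ degrees of freedom. Under $Q$, the process $\exp(\|m_e\|^2/4)$ is a submartingale with mean at most $2^{d/2}$. There are at most $Td$ edges, so Markov's and Doob's inequalities give
$$Q(\mathcal G^c)\le2Td\,2^{d/2}e^{-\Gamma/8}.$$
On $\mathcal G$, every context has squared norm at most $\gamma^2\Gamma^2\le d\Gamma^2/N$.

Choose $C_1$ large, and then choose the constant in $N\ge CTd^3$ large. Then $d\Gamma^2/N\le1$, and (9) with Pinsker's inequality gives $\mathrm{TV}(P,Q)+Q(\mathcal G^c)\le2000^{-2}$. A maximal coupling, Cauchy–Schwarz and (8) yield
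$$\mathbb E_P[F\mathbf 1_{\mathcal G}]\ge\mathbb E_QF-(\mathbb E_QF^2)^{1/2}\sqrt{\mathrm{TV}(P,Q)+Q(\mathcal G^c)}\ge F_0/400 .$$

Finally, modify the instance. If a column has norm above $1$, use $\Theta=0$ and zero contexts. If a context would have norm above $1$, show only zero contexts from that round on. Assumptions 1 and 2 now hold, and nothing changes on $\mathcal G$. Regret is nonnegative, so its average over the random instance is at least $F_0/400$. Together with (7), this proves the theorem. ∎

## C Proof of Theorem 3

If $N<h$, every algorithm has expected regret at most $2NT\sqrt{2\ell}\lesssim\ell R_0$. We may therefore assume $N\ge h$, so that $\epsilon\le1/60$.

**Lemma 8.** *In the setting of Theorem 3, Algorithm 1 leaves Stage 1 with probability at most $e^{-2\ell}$.*

*Proof.* Consider the run that stays greedy throughout. Fix $\Theta'\in\mathcal C$, a round and a task, and condition on the earlier rounds. Let $\delta=\widehat\theta_{n,t}-\theta'_t$ and $s^2=\delta^\top\Sigma_t\delta\le4$. Write $\mathrm{reg}$ and $\mathrm{err}$ for the terms of this task in $\mathrm{reg}_n(\Theta')$ and $\mathrm{err}_n(\Theta')$.

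Greedy play gives $\mathrm{reg}\le2\max_a|\langle x_{n,t,a},\delta\rangle|$. By Gaussian concentration,
$$\mathbb Ee^{2\epsilon\,\mathrm{reg}}\le\exp\big(4\epsilon s\sqrt{2\ell}+8\epsilon^2s^2\big).$$

Regress $\langle x_{n,t,a},\delta\rangle$ on $\widehat y_{n,t,a}$. The residuals are independent of the greedy choice. Hence $\langle x_{n,t},\delta\rangle$ has the law of $s_1\max_aZ_a+s_2Z'$, where $Z_1,\dots,Z_K,Z'$ are independent standard Gaussians and $s_1^2+s_2^2=s^2$. If the predictions vanish almost surely, we take $s_1=0$.

With probability at least $\Pr[Z'\ge1]^2\ge1/40$, both Gaussian factors have magnitude at least $1$ and the two terms agree in sign. In that case $\mathrm{err}\ge s^2$. Since $s^2\le4$,
$$\mathbb Ee^{-2\,\mathrm{err}}\le1-\tfrac1{40}(1-e^{-2s^2})\le e^{-s^2/200}.$$
By Cauchy–Schwarz and $8\epsilon^2\le1/400$,
$$\mathbb Ee^{\epsilon\,\mathrm{reg}-\mathrm{err}}\le\exp\big(2\epsilon s\sqrt{2\ell}-s^2/800\big)\le e^{1600\epsilon^2\ell}\le e^{h\ell/N}.$$

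The tasks are conditionally independent. Thus $\exp\big(\sum_{i\le n}[\epsilon\,\mathrm{reg}_i(\Theta')-\mathrm{err}_i(\Theta')-Th\ell/N]\big)$ is a supermartingale. Ville's inequality and a union bound over $\mathcal C$ bound the probability that the test fires by $e^{-2Th\ell}\le e^{-2\ell}$. ∎

*Proof of Theorem 3.* The trace condition gives $\mathbb Ee^{3\ell\|x_{n,t,a}\|^2}\le\sqrt2$. Some context therefore has norm above $1$ with probability at most $\sqrt2NTKe^{-3\ell}\le e^{-2\ell}$.

Couple the run with one in which all contexts are replaced by zero from the first such round on. The modified run satisfies Assumption 2, so its expected Stage 1 regret is $O(\ell R_0)$ by Lemma 5.

By Lemma 8, the two runs coincide and remain in Stage 1 except with probability $2e^{-2\ell}$. The regret of the original run has $L^2$ norm at most $2NT\sqrt K$. By Cauchy–Schwarz, the exceptional event contributes $O(1)$ to its expectation. ∎
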